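# How Well Can Two Graphs Imitate PCA?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast Robust PCA on Graphs (FRPCAG) replaces the nuclear norm by two Tikhonov terms, one on a graph of samples and one on a graph of features. We ask how accurate this can be when the graphs are the best possible ones, chosen with full knowledge of the clean matrix. We determine the answer up to constants for every fixed rank and every matrix shape, under both the $\ell_1$ and the squared loss. For noisy $n\times n$ matrices with $r$ principal components, the optimal mean squared error is $n^{-4/3}$ for $r=1$, $\sqrt{\log n}/n$ for $r=2$, and $n^{-2/r}$ for $r\ge3$, whereas PCA attains $1/n$. The second graph improves the rate only if $r\le4$. For $r\ge3$ the gap to PCA remains polynomial even if the graphs depend arbitrarily on the noise. Under sparse corruptions, which Robust PCA removes exactly, the optimal error is then $n^{-4/r}$ up to logarithms. The optimal graphs come from optimal transport.

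## I. Introduction

A low-rank matrix has many similar rows and many similar columns. It is therefore tempting to clean it by smoothing along two similarity graphs, which needs no singular value decomposition. Shahid, Perraudin, Kalofolias, Puy and Vandergheynst [1] turned this idea into FRPCAG and observed that it closely reproduces methods based on the nuclear norm.

When such a method performs badly, one can always blame the graphs. Would better graphs close the gap to PCA? And how much does the second graph add?

### A. Focus of this work

We remove the choice of graphs from the problem by optimizing over it. All weighted graphs are allowed, of any density and with either normalization. Any error that remains belongs to the model itself.

### B. PCA and related work

Let $X=X^*+E$ be $p\times n$ with $p\le n$. If $X^*$ has rank $k$, the rank-$k$ truncated SVD has squared error at most $8k\|E\|_{\rm op}^2$. For Gaussian noise and fixed $k$, this is $O(1/p)$ per entry. If $E$ is sparse and $X^*$ is incoherent, Robust PCA recovers $X^*$ exactly [4].

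Two-graph regularization appears in matrix completion [3] and is developed as a substitute for the nuclear norm in [1], [2]. The guarantee in [1] concerns matrices spanned by the first eigenvectors of two given graphs, and needs large eigengaps. Koltchinskii and Rangel [5] study low-rank kernels that are smooth on a given graph.

Laplacian smoothing has sharp analyses on grids [6] and upper bounds over Sobolev classes on neighborhood graphs [7]. Both works point to a deterioration above dimension four. All of these results fix the graph or its construction. We know of no earlier result on the best pair of graphs for a low-rank matrix.

### C. Contributions

1. We find the optimal error of FRPCAG over all pairs of graphs that do not depend on the noise (Theorem 4). Table I shows the square case.
2. We prove lower bounds that hold for all graphs simultaneously, including nearest-neighbor graphs of the corrupted data (Theorem 5).
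3. We show that every bounded point cloud in $\mathbb R^r$ carries a graph on which linear functions have bounded Laplacian while $\lambda_{k+1}\ge k^{2/r}/136$ (Theorem 1). For generic points this growth cannot be improved (Theorem 2).
4. We show that on every graph the $\ell_1$ estimator has the same risk as the linear one, up to constants (Theorem 3).

**Table I.** Optimal mean squared error for $n\times n$ matrices, up to constants.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r\ge5$ |
|---|---|---|---|---|---|
| best single graph | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-4/7}$ | $\sqrt{\log n/n}$ | $n^{-2/r}$ |
| best two graphs | $n^{-4/3}$ | $\sqrt{\log n}/n$ | $n^{-2/3}$ | $n^{-1/2}$ | $n^{-2/r}$ |
| PCA (Gaussian noise) | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |

### D. Connections and differences with earlier techniques

The Laplacian in Theorem 1 is the Hessian of semi-discrete optimal transport [10]. Delalande and Mérigot [11] obtain a spectral gap for the transport Hessian from log-concavity. We localize their argument with Dudley's covering [12], which bounds every eigenvalue. The accompanying integration by parts parallels Fathi's construction of Stein kernels [13].

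Theorem 2 uses the radial projection of Lee, Oveis Gharan and Trevisan [14]. The upper bound in Theorem 3 is an integrated form of the barrier method that García Trillos and Murray [8] use for smooth, strongly convex losses.

## II. FRPCAG with Freely Chosen Graphs

### A. The model

By a *Laplacian* we mean a symmetric positive semidefinite matrix with nonpositive off-diagonal entries. It is *combinatorial* if its rows sum to zero. The definition covers all nonnegative multiples of normalized and unnormalized graph Laplacians, so it absorbs the parameters $\gamma_1,\gamma_2$ of [1]. A combinatorial Laplacian is itself a multiple of a normalized one, once self-loops equalize the degrees.

For Laplacians $L_1\in\mathbb R^{n\times n}$ and $L_2\in\mathbb R^{p\times p}$, let $U$ be any measurably chosen minimizer of
$$\phi(X-U)+\tfrac12\operatorname{tr}(UL_1U^\top)+\tfrac12\operatorname{tr}(U^\top L_2U).\tag{1}$$
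Here $\phi=\|\cdot\|_1$, which is FRPCAG, or $\phi=\frac12\|\cdot\|^2$. The norm $\|\cdot\|$ is the Frobenius norm. We write
$$N=pn,\qquad D=U-X^*,\qquad \mathcal LY=YL_1+L_2Y,\qquad G=(I+\mathcal L)^{-1},$$
and index matrix entries by $v$. The optimality condition is
$$\mathcal LU=Z,\tag{2}$$
where $Z=E-D$ for the squared loss, and $Z_v\in\operatorname{sgn}(E_v-D_v)$ for the $\ell_1$ loss, with $\operatorname{sgn}0=[-1,1]$ in this inclusion. Eigenvalues are listed increasingly, starting from $\lambda_1$.

### B. Data and noise

The class $\mathcal M_r$ consists of the matrices with entries in $[-1,1]$ whose columns lie in an $r$-dimensional affine subspace, and whose rows do too. This is the model of PCA with a mean and $r$ components. It contains every matrix of rank at most $r$ with entries in $[-1,1]$.

The lower bounds hold for typical members of the class. Let
$$X^*_{ij}=\tfrac12(1+\langle a_i,x_j\rangle),$$
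where the $a_i,x_j$ are independent samples from a fixed bounded density on the unit ball of $\mathbb R^r$. Put $\tilde x_j=(1,x_j)$. We call $X^*$ *generic* if the $x_j$ are distinct,
$$\sum_j\tilde x_j\tilde x_j^\top\succeq cnI,\qquad \#\{(i,j):i\ne j,\ |x_i-x_j|\le s\}\le Cn^2s^r\quad\text{for all } s\ge n^{-3/(2r)},\tag{3}$$
and the same holds for the $a_i$ with $p$ in place of $n$.

This event has probability tending to one as $p\to\infty$. The first condition follows from the law of large numbers. The pair count has mean $O(n^2s^r)$ and variance $O(n^2s^r+n^3s^{2r})$, so Chebyshev's inequality at $O(\log n)$ dyadic scales gives the second.

The entries of $E$ are i.i.d., and we consider two cases.

- **Dense noise:** the law is symmetric with finite variance. Its density is at most $M$, and is bounded below near $0$.
- **Sparse corruptions:** $E_v=\pm1$ with probability $\kappa/2$ each and $E_v=0$ otherwise, where $0<\kappa<1/2$.

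The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $r$ and on these distributions.

## III. Graphs Construction

A good graph must have large eigenvalues, to suppress noise, and must almost annihilate linear functions, to preserve the signal. Both are possible without any regularity of the points.

**Theorem 1.** *Let $x_1,\dots,x_n$ be distinct points of the closed unit ball $\Omega\subset\mathbb R^r$, and let $q\ge2$. There is a combinatorial Laplacian $L$ such that*
$$\Big(\frac1n\sum_i\Big|\sum_jL_{ij}x_j\Big|^q\Big)^{1/q}\le3q\,2^{r/q},\qquad \lambda_{k+1}(L)\ge\frac{k^{2/r}}{136}\quad(0\le k<n).$$

*Proof.* Let $\rho$ be the probability density on $\Omega$ proportional to $(1-|y|^2)^q$. It is log-concave. By [9], there are affine functions $\ell_j$ with gradients $x_j$ such that, with $\psi=\max_j\ell_j$, each cell $C_j=\{y\in\Omega:\psi(y)=\ell_j(y)\}$ has mass $1/n$. The cells are convex, with disjoint nonempty interiors. Let $L$ have edge weights
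$$w_{ij}=\frac n{|x_i-x_j|}\int_{C_i\cap C_j}\rho\,d\mathcal H^{r-1}.$$

*Step 1: linear functions.* The outer normal of $C_i$ on its facet with $C_j$ is $(x_j-x_i)/|x_j-x_i|$, and $\rho$ vanishes on $\partial\Omega$. The divergence theorem gives
$$\sum_jL_{ij}x_j=-n\int_{C_i}\nabla\rho.$$
This is minus the $\rho$-average of $\nabla\rho/\rho$ over $C_i$. The first bound follows from Jensen's inequality and
$$\int|\nabla\rho/\rho|^q\rho\le\frac{(2q)^q|\Omega|}{\int_\Omega(1-|y|^2)^q}\le(8q/3)^q\,2^r.$$

*Step 2: a local Poincaré inequality.* Identify $f\in\mathbb R^n$ with the function equal to $f_j$ on $C_j$. Let $K\subset\Omega$ be a convex body on which $0\le\psi-\ell\le\delta$ for some affine $\ell$. We claim that
$$\min_b\int_K(f-b)^2\rho\le e\delta\sum_{i<j}\frac{(f_i-f_j)^2}{|x_i-x_j|}\int_{K\cap C_i\cap C_j}\rho.\tag{4}$$

Put $\theta=\rho e^{-(\psi-\ell)/\delta}$, and subtract a constant from $f$ so that $\int_Kf\theta=0$. The function $\psi_h(y)=\max_j(\ell_j(y)+hf_j)$ is jointly convex in $(y,h)$. By Prékopa's theorem, which says that marginals of log-concave functions are log-concave [15],
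$$F(h)=\int_K\rho\,e^{-(\psi_h-\ell)/\delta}$$
is log-concave.

Write $\psi_h=\psi+hf+R_h$. On $C_i$,
$$0\le R_h\le\sum_{j\ne i}\Big(h(f_j-f_i)-|x_i-x_j|\operatorname{dist}(y,\{\ell_i=\ell_j\})\Big)_+.$$
Integrate each term in slices parallel to its hyperplane. The slice integrals over the compact set $K\cap C_i$ are upper semicontinuous, and only one order of each pair contributes. Hence
$$\int_KR_h\theta\le\tfrac12h^2B+o(h^2),\qquad B=\sum_{i<j}\frac{(f_i-f_j)^2}{|x_i-x_j|}\int_{K\cap C_i\cap C_j}\theta.$$
Since $R_h=O(|h|)$ uniformly, expanding the exponential gives
$$F(h)\ge F(0)+\frac{h^2}{2\delta^2}\Big(\int_Kf^2\theta-\delta B\Big)-o(h^2).$$
Now $F(h)F(-h)\le F(0)^2$ forces $\int_Kf^2\theta\le\delta B$. As $\rho/e\le\theta\le\rho$ on $K$, this proves (4).

*Step 3: covering.* Let $k\ge5^r$ and $\eta=5k^{-1/r}$. The points $y+g$, with $y\in\Omega$ and $g\in\partial\psi(y)$, lie in the ball of radius 2. A maximal $\eta$-separated family $y_m+g_m$ among them has at most $(1+4/\eta)^r\le k$ elements.

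Every such pair $(y,g)$ has an index $m$ with
$$0\le\psi(y)-\psi(y_m)-\langle g_m,y-y_m\rangle\le\langle g-g_m,y-y_m\rangle\le\tfrac14|y+g-y_m-g_m|^2\le\tfrac14\eta^2.$$
The maximum of these supporting affine functions therefore divides $\Omega$ into at most $k$ convex bodies, on each of which (4) holds with $\delta=\eta^2/4$. Almost every point of a facet lies in at most two of the bodies.

If $f$ has $\rho$-mean zero on each body, summing (4) gives $|f|^2\le2e\delta f^\top Lf$. These are at most $k$ linear conditions, so $\lambda_{k+1}\ge2k^{2/r}/(25e)$.

For $1\le k<5^r$, use (4) with $K=\Omega$ and $\delta=2$. It gives $\lambda_{k+1}\ge\lambda_2\ge1/(2e)\ge k^{2/r}/(50e)$. ∎

## IV. Low-Rank Matrices on Arbitrary Graphs

If any matrix close to $X^*$ is smooth on a graph, that graph has many small eigenvalues. The sign pattern of a Laplacian is what forces this.

**Theorem 2.** *Fix $\delta\in(0,1)$, and let $X^*$ be generic with $p\le n$ both sufficiently large. Suppose that $L_1$ is a Laplacian and that some $Y$ satisfies*
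$$\|Y-X^*\|^2\le N\beta^2,\qquad \operatorname{tr}(YL_1Y^\top)\le N\tau.$$
*Then*
$$\lambda_k(L_1)\le C_\delta\tau k^{2/r}\qquad\text{for }1\le k\le\min\{(1-\delta)n,\ c_\delta\beta^{-r}\}.$$
*The symmetric statement holds for $L_2$.*

*Proof.* Write $L=L_1$. Let $A$ have rows $(1,a_i)$, and let $y_j$ be the $j$-th column of $2A^+Y$. The columns of $2A^+X^*$ are the $\tilde x_j$, and $\|A^+\|_{\rm op}^2\lesssim1/p$ by (3). Thus
$$\sum_j|y_j-\tilde x_j|^2\lesssim n\beta^2,\qquad\sum_{i,j}L_{ij}\langle y_i,y_j\rangle\lesssim n\tau.$$

Put $s=(c_1/k)^{1/r}$, with $c_1\le1$ chosen below. Let $\hat y_j=y_j/|y_j|$, or any unit vector if $y_j=0$. Define the positive semidefinite matrices
$$\Phi_{ij}=\exp\Big(-\frac{|\hat y_i-\hat y_j|^2}{2s^2}\Big),\qquad B_{ij}=|y_i||y_j|\Phi_{ij}.$$
We have $1-\Phi_{ij}\le s^{-2}(1-\langle\hat y_i,\hat y_j\rangle)$, and $L_{ij}\le0$ for $i\ne j$. Therefore
$$\operatorname{tr}(LB)=\sum_{i,j}L_{ij}|y_i||y_j|+\sum_{i\ne j}|L_{ij}||y_i||y_j|(1-\Phi_{ij})\le s^{-2}\sum_{i,j}L_{ij}\langle y_i,y_j\rangle\lesssim\frac{n\tau}{s^2}.\tag{5}$$
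Here we also used that the first sum is nonnegative and that $s\le1$.

Let $\Gamma=\{j:|y_j-\tilde x_j|\le s/2\}$. If $c_\delta$ is small in terms of $c_1$ and $\delta$, then $|\Gamma|\ge(1-\delta/8)n$. For $j\in\Gamma$ we have $|y_j|\ge1/2$, and $\hat y_j$ is within $s$ of $\tilde x_j/|\tilde x_j|$.

The sine of the angle between $\tilde x_i$ and $\tilde x_j$ is at least $|x_i-x_j|/2$. Hence $|\hat y_i-\hat y_j|\ge|x_i-x_j|/2-2s$ on $\Gamma$. Summing over shells of width $s$ and using (3), the principal submatrix $\Phi_\Gamma$ satisfies
$$\|\Phi_\Gamma\|^2\le n+Cn^2s^r.$$
Choose $c_1$ so that $Cc_1\le\delta/2$. The $k$ largest eigenvalues of $\Phi_\Gamma$ then sum to at most
$$\sqrt k\,\|\Phi_\Gamma\|\le\sqrt{1-\delta/2}\;n\le(1-\delta/4)n.$$
Since $\operatorname{tr}\Phi_\Gamma=|\Gamma|$, the other eigenvalues sum to at least $\delta n/8$.

By interlacing and $|y_j|\ge1/2$, the $l$-th largest eigenvalue of $B$ is at least a quarter of that of $\Phi_\Gamma$. Let $\Pi$ project onto the first $k$ eigenvectors of $L$. Then
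$$\operatorname{tr}(LB)\ge\lambda_k\operatorname{tr}((I-\Pi)B)\ge\lambda_k\,\delta n/32.$$
Comparing with (5) finishes the proof. ∎

## V. Working of FRPCAG

For the squared loss $U=GX$, so the risk under dense noise is comparable to
$$Q=\|(I-G)X^*\|^2+\operatorname{tr}G^2.$$
We now show that the same quantity governs the $\ell_1$ loss, after collecting three facts.

- **(F1)** Fix $v$ and the noise at all other entries. Let $g(y)$ be the minimum of (1) without its $v$-th data term, subject to $D_v=y$. Then $g$ is convex, $D_v$ minimizes $|E_v-y|+g(y)$, and $Z_v\in\partial g(D_v)$.
- **(F2)** If $L_1,L_2$ are combinatorial, then $\sum_{v:Y_v>b}(\mathcal LY)_v\ge0$ for all $Y$ and $b$. Indeed, only edges leaving the level set contribute. Taking $Y=U$ gives
$$\#\{U>b\}\le2\,\#\{X\ge U>b\}.\tag{6}$$
- **(F3)** The objective is submodular and coercive, so it has an entrywise largest minimizer.

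**Theorem 3.** *Consider dense noise, $\phi=\|\cdot\|_1$, and deterministic Laplacians. Then $\mathbb E\|D\|^2\ge cQ$. If the Laplacians are combinatorial and $|X^*_v|\le1$ for all $v$, then also $\mathbb E\|D\|^2\le CQ$. The constants depend only on the noise law.*

*Proof.* *Lower bound.* Let $R=\mathbb E\|D\|^2$ and $W=\operatorname{sgn}E$. Let $\mathbb E_v$ and $\mathbb P_v$ average over $E_v$ alone. We first show that
$$\pi_v:=\mathbb P_v(Z_v\ne W_v)\le8M(\mathbb E_vD_v^2)^{1/2}.\tag{7}$$

Let $a$ be the supremum of the values $z>0$ of $E_v$ for which $Z_v<1$, with $a=0$ if there are none. At such a value, $D_v\ge z$. By (F1), all subgradients of $g$ on $(-\infty,a)$ are therefore less than 1. It follows that $D_v\ge\min(E_v,a)$ whenever $E_v>0$.

Put $a'=\min(a,1/(4M))$. Since $\mathbb P(E_v\ge1/(4M))\ge1/4$, we get $\mathbb E_vD_v^2\ge a'^2/4$. On the other hand,
$$\mathbb P_v(E_v>0,\ Z_v\ne1)\le\min(Ma,\tfrac12)\le2Ma'.$$
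Negative values are treated in the same way, which proves (7).

Split $Z=\xi+\eta$ with $\eta_v=\mathbb E_vZ_v$. Then $|\eta_v|\le2\pi_v$, so $\mathbb E\|\eta\|^2\le(16M)^2R$. Applying $G$ to (2) gives
$$G\xi-(I-G)X^*=(I-G)D-G\eta.$$
Since $\mathbb E\xi=0$,
$$\|(I-G)X^*\|^2+\mathbb E\|G\xi\|^2\le(1+16M)^2R.\tag{8}$$

We have $\mathbb E\,\xi_vW_w=0$ for $w\ne v$, and $\mathbb E\,\xi_vW_v\ge1-2\mathbb E\pi_v$. Put $T=\operatorname{tr}G^2=\mathbb E\|GW\|^2$. Using $0\le(G^2)_{vv}\le1$, (7) and Cauchy–Schwarz,
$$(T\,\mathbb E\|G\xi\|^2)^{1/2}\ge\mathbb E\langle G\xi,GW\rangle\ge\sum_v(G^2)_{vv}(1-2\mathbb E\pi_v)\ge T-16M\sqrt{TR}.$$
Together with (8), this gives $Q\le2(1+32M)^2R$.

*Upper bound.* By symmetry and (F3), it suffices to bound $\mathbb E\|D_+\|^2$ for the largest minimizer.

For $0<u\le1$, let $m(u)=2\mathbb P(0<E_v\le u)$. Then $m(u)\ge m_0u$ for a constant $m_0\in(0,1]$. Define
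$$\zeta_v=\operatorname{sgn}(E_v-u)+m(u),\qquad P=G(\zeta-\mathcal LX^*),\qquad S=\{D-P>2u\}.$$
The $\zeta_v$ are independent, centered and bounded by 2. Since $\mathcal L(D-P)=Z-\zeta+P$, (F2) gives
$$m(u)|S|\le\sum_{v\in S}P_v+\sum_{v\in S}\big(Z_v-\operatorname{sgn}(E_v-u)\big).$$

Almost surely, a term of the last sum is positive only if $2u+P_v<D_v\le E_v<u$. Condition on all the signs $\operatorname{sgn}(E_w-u)$. This fixes $P$, and on $\{E_v<u\}$ the variable $E_v$ has conditional density at most $2M$. So the event has conditional probability at most $2M(-P_v-u)_+$. Therefore
$$u\,\mathbb E|S|\lesssim\sum_v\mathbb E(|P_v|-m_0u/2)_+.$$
The same bound holds for $u\,\mathbb E\#\{D>3u\}$, because $\{D>3u\}\subset S\cup\{P>u\}$.

Let $\sigma_v^2=((I-G)X^*)_v^2+(G^2)_{vv}$. Then $\mathbb EP_v^4\lesssim\sigma_v^4$, so the $v$-th term is $O(\min(\sigma_v,\sigma_v^4/u^3))$. Integrating over $u$ gives
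$$\mathbb E\sum_v\min((D_v)_+,3)^2\lesssim\sum_v\sigma_v^2=Q.\tag{9}$$

It remains to control large errors. Let $\mathcal A_v$ be the event that the function $g$ of (F1) has slope at most 1 on $(-\infty,1)$. This event is independent of $E_v$, and it holds whenever $U_v>2$. On $\mathcal A_v$, the largest minimizer has $D_v\ge\min(E_v,1)$. Thus (9) implies $\sum_v\mathbb P(\mathcal A_v)\lesssim Q$.

Integrating (6) over $b\ge2$ yields
$$\mathbb E\sum_v(U_v-2)_+^2\le2\,\mathbb E\sum_v(U_v-2)_+^2\mathbf 1_{X_v\ge U_v}\le2\sum_v\mathbb EE_v^2\;\mathbb P(\mathcal A_v)\lesssim Q.$$
Finally, $D_+\le\min(D_+,3)+(U-2)_+$. ∎

## VI. Theoretical Analysis

### A. Graphs chosen from the clean matrix

For $1\le p\le n$, define
$$\mathcal R_r(p,n)=\begin{cases}
n^{-4/(r+4)}& r\le3,\ p\le n^{r/(r+4)},\\
(pn)^{-2/3}& r=1,\ p>n^{1/5},\\
\big(\log(ep^3/n)/(pn)\big)^{1/2}& r=2,\ p>n^{1/3},\\
n^{-1/2}p^{-1/6}& r=3,\ p>n^{3/7},\\
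\big(\log(en/p)/n\big)^{1/2}& r=4,\\
n^{-2/r}& r\ge5.
\end{cases}$$

**Theorem 4.** *Consider dense noise and either loss. Let $p\le n$, with $p$ larger than a constant.*

*(a) Every $X^*\in\mathcal M_r$ admits combinatorial Laplacians for which $\mathbb E\|D\|^2/N\le C\,\mathcal R_r(p,n)$.*

*(b) If $X^*$ is generic, all Laplacians that do not depend on $E$ give $\mathbb E\|D\|^2/N\ge c\,\mathcal R_r(p,n)$.*

*If we impose $L_2=0$, both statements hold with $\mathcal R_r(1,n)$.*

*Proof.* By Theorem 3, it suffices to estimate $Q$. Put $t=\mathcal R_r(p,n)^{1/2}$ and
$$\Sigma(J)=\sum_{j\le J}\frac{\min(j,p)}{(1+tj^{2/r})^2}.$$
At the end of the proof we check that, for each fixed $c\in(0,1)$ and all large $n$,
$$\Sigma(n)\lesssim Nt^2\lesssim\Sigma\big(c\min(n,t^{-r})\big).\tag{10}$$

*(a)* By John's theorem, we can choose affine coordinates in which the convex hull of the columns of $X^*$ lies in the unit ball and contains the ball of radius $1/r$ in its affine hull. Let $x_j\in\mathbb R^r$ be the coordinates of column $j$. Each row of $X^*$ is an affine function of $x_j$ that is bounded by 1 on the hull, so its gradient has norm at most $r$.

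Take $L_1=tL$, with $L$ from Theorem 1 and $q=2$. Then $\|X^*L_1\|^2\lesssim Nt^2$. If some $x_j$ coincide, perturb them first. The estimate then holds for a matrix $X'$ arbitrarily close to $X^*$, which is enough because
$$\|G(X^*L_1)\|\le\|X'L_1\|+\|X^*-X'\|.$$

Construct $L_2$ from the rows in the same way. Since $I-G=G\mathcal L$, the first term of $Q$ is $O(Nt^2)$. At most $2\min(j,p)$ pairs of eigenvalue indices have maximum $j$, so $\operatorname{tr}G^2\lesssim\Sigma(n)\lesssim Nt^2$.

*(b)* We may assume $\|(I-G)X^*\|^2\le Nt^2$, since otherwise $Q\ge Nt^2$. For $Y=GX^*$,
$$\langle Y,\mathcal LY\rangle=\langle Y,X^*-Y\rangle\le Nt.$$
Apply Theorem 2 to both graphs, with $\beta=\tau=t$ and $\delta=1/2$. For $j\le\min(n/2,ct^{-r})$ and $i\le\min(j,p/2)$, we get
$$\lambda_j(L_1)+\lambda_i(L_2)\lesssim tj^{2/r}.$$
By (10), $\operatorname{tr}G^2\gtrsim Nt^2$.

If $L_2=0$, then $\operatorname{tr}G^2=p\sum_j(1+\lambda_j(L_1))^{-2}$. The same arguments apply, with $p=1$ in $t$ and in (10).

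*Proof of (10).* Let $j_0=t^{-r/2}$ and $J=c\min(n,j_0^2)$. In every case $j_0\to\infty$ and $j_0\le\sqrt n$, so $J\ge2j_0$ for large $n$. The summand is comparable to $\min(j,p)$ for $j\le j_0$, and to $t^{-2}j^{-4/r}\min(j,p)$ for $j\ge j_0$.

- *$r\le3$ and $p\le n^{r/(r+4)}$.* Here $j_0\ge p$. Both sums are dominated by $j\asymp j_0$, and have order $pj_0=Nt^2$.
- *$r=1$ and larger $p$.* Here $j_0\le p$. Both sums have order $j_0^2=Nt^2$.
- *$r=2$ and larger $p$.* Put $\ell=\log(ep^3/n)$. Then $p/j_0\asymp(\ell e^\ell)^{1/4}$ and $\min(J,p)/j_0\gtrsim(e^\ell/\ell)^{1/4}$. The summand is comparable to $t^{-2}/j$ between $j_0$ and $p$, and the terms outside this range total $O(t^{-2})$. The terms $j\asymp j_0$ give order $t^{-2}$. So both sums have order $t^{-2}\ell=Nt^2$.
- *$r=3$ and larger $p$.* Here $j_0\le p\lesssim J$. Both sums are dominated by $j\asymp p$, and have order $t^{-2}p^{2/3}=Nt^2$.
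- *$r=4$.* Put $\ell=\log(en/p)$, so that $j_0=\sqrt{n/\ell}$ and $J\asymp n/\ell$. The terms up to $\max(p,j_0)$ total $O(pt^{-2})$, and later terms are comparable to $pt^{-2}/j$. For large $\ell$, we have $\log(J/\max(p,j_0))\gtrsim\ell$. For bounded $\ell$, we have $p\asymp J\asymp n$ and use the terms $j\asymp n$. So both sums have order $pt^{-2}\ell=Nt^2$.
- *$r\ge5$.* Here $J\asymp n$. Both sums are dominated by $j\asymp n$, and have order $pt^{-2}n^{1-4/r}=Nt^2$. ∎

### B. Graphs built from the corrupted data

In [1], the graphs are computed from $X$ itself. The next theorem allows any dependence on the noise, including tuning the parameters against the true error.

**Theorem 5.** *Let $p=n$ and $r\ge3$, and let $X^*$ be generic. With probability tending to one as $n\to\infty$, all Laplacians $L_1,L_2$ and all minimizers of (1) satisfy*
$$\frac{\|D\|^2}N\ge c\times\begin{cases}
n^{-2/r}&\text{(a) dense noise, squared loss},\\
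n^{-12/(5r)}&\text{(b) dense noise, }\ell_1\text{ loss},\\
n^{-4/r}&\text{(c) sparse corruptions, }\ell_1\text{ loss}.
\end{cases}$$
*In case (c), there are deterministic combinatorial Laplacians with $\mathbb E\|D\|^2/N\le Cn^{-4/r}\log^3n$.*

*Proof.* *Lower bounds.* Let $\beta=c_0n^{-1/r}$, $c_0n^{-6/(5r)}$ or $c_0n^{-2/r}$ in the three cases, with $c_0$ small. Let $W=\operatorname{sgn}E$, with $W_v=0$ where $E_v=0$.

With probability tending to one, the following hold:

- $\|W\|_{\rm op}\le C\sqrt n$, the standard bound for independent, bounded, centered entries [16, Theorem 4.4.5];
- $\|E\|^2\le CN$, $\|E\|_1\ge cN$ and $\|W\|_1\ge cN$;
- $|\langle X^*,E\rangle|+|\langle X^*,W\rangle|\le n\log n$;
- in case (b), $\#\{|E|\le\beta^{2/3}\}\le CN\beta^{2/3}$.

None of these events involves the graphs. Suppose that they hold and that $\|D\|^2\le N\beta^2$. By (2),
$$\langle U,\mathcal LU\rangle=\langle X^*,Z\rangle+\langle D,Z\rangle.$$
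We bound this by $N\tau$ in each case.

(a) Here $Z=E-D$, and Cauchy–Schwarz gives $\tau=C\beta$.

(b) Here $Z_v\ne W_v$ implies $|E_v|\le|D_v|$. The number of such entries is at most
$$\#\{|E|\le\beta^{2/3}\}+\beta^{-4/3}\|D\|^2\lesssim N\beta^{2/3},$$
so we can take $\tau=C\beta^{2/3}$.

(c) Since $|Z_v|\le1$, we can take $\tau=C$. Moreover, $Z_v=W_v$ on all but $N\beta^2$ of the corrupted entries.

In all three cases, for large $n$,
$$\|Z\|\le Cn,\qquad\langle Z,W\rangle\ge cN,\tag{11}$$
with constants independent of $c_0$.

Fix a small $\delta$ and let $k=\lfloor(1-\delta)n\rfloor$. Theorem 2 with $Y=U$ shows that the first $k$ eigenvalues of both graphs are at most $\Lambda=C_\delta\tau n^{2/r}$. By the choice of $\beta$, we have $\Lambda\beta\le\delta$ if $c_0$ is small enough.

Let $\Pi_1,\Pi_2$ project onto the corresponding eigenvectors, and write $Z=Z'+Z''$ with
$$Z'=(Z-\Pi_2Z\Pi_1)+\Pi_2(\mathcal LX^*)\Pi_1,\qquad Z''=\Pi_2(\mathcal LD)\Pi_1.$$
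Then $\|Z''\|\le2\Lambda\|D\|\le2\delta n$. Also $Z'$ has rank at most $2(n-k)+2r+2\le3\delta n$, and $\|Z'\|\le Cn$. Hence
$$\langle Z,W\rangle\le\sqrt{3\delta n}\,\|Z'\|\,\|W\|_{\rm op}+\|Z''\|\,\|W\|\le C\sqrt\delta\,N.$$
For small $\delta$, this contradicts (11).

*Upper bound in (c).* Apply Theorem 1 with $q=\log n$ to the $x_j$ and to the $a_i$. For the first graph it gives $\max_i|\sum_jL_{ij}x_j|\lesssim\log n$, and likewise for the second. Put $m=1-2\kappa$. Multiply both Laplacians by $t=c/\log n$, so that $\|\mathcal LX^*\|_\infty\le m/2$.

Let $\zeta_v=2\cdot\mathbf 1_{E_v\ne0}-1+m$. These variables are independent and centered, and $Z_v\le\zeta_v-m$ wherever $D_v>0$.

For $u>0$, the operator $H=(I+u\mathcal L)^{-1}$ is stochastic, so $P=uH\zeta$ satisfies $\|P\|_\infty\le2u$. On $S=\{D-P>2u\}$ we therefore have $D>0$, and
$$\mathcal L(D-P)=Z-\mathcal LX^*-\zeta+H\zeta\le-m/2+H\zeta.$$
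By (F2) and Cauchy–Schwarz, $|S|\le4\|H\zeta\|^2/m^2$. Since $\{D>4u\}\subset S$, and the same argument applies to $-D$,
$$\mathbb E\#\{|D|>4u\}\lesssim\operatorname{tr}(I+u\mathcal L)^{-2}.$$

By (6) and its mirror image, $\|D\|_\infty\le3$. Thus, for $r\ge3$,
$$\mathbb E\|D\|^2\lesssim\sum_{j\le n}j\int_0^1\frac{u\,du}{(1+utj^{2/r})^2}\lesssim\frac{\log n}{t^2}\sum_{j\le n}j^{1-4/r}\lesssim Nn^{-4/r}\log^3n.\qquad∎$$

### C. Remarks on the theoretical analysis

*When do two graphs match PCA?* By Theorem 4, the best graphs reach the rate $1/p$ for all $n\ge p$ if $r=1$. For larger $r$, they reach it exactly when:

| $r=2$ | $r=3$ | $r=4$ | $r\ge5$ |
|---|---|---|---|
| $n\gtrsim p\log p$ | $n\gtrsim p^{5/3}$ | $n\gtrsim p^2\log p$ | $n\gtrsim p^{r/2}$ |

Rates better than $1/p$ are possible because the graphs carry information about $X^*$. The upper bounds describe what the model can do, and are not algorithms for finding the graphs.

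*Sequential smoothing is a different estimator.* The explanation of FRPCAG in [1] uses the filter $(I+L_2)^{-1}X(I+L_1)^{-1}$. With the graphs of Theorem 1 scaled by $t$, and $p=n$, its mean squared error is at most a constant times
$$t^2+\Big(\frac1n\sum_j(1+tj^{2/r})^{-2}\Big)^2.$$
For $r=2$ and $t=n^{-1/2}$, this is $O(1/n)$. For $r\ge5$ and $t=n^{-4/(3r)}$, it is $O(n^{-8/(3r)})$. In both cases the filter beats the lower bound of Theorem 4 for the joint problem (1).

*What is not settled.* Theorem 5(a) is sharp by Theorem 4(a), and Theorem 5(c) is sharp up to $\log^3n$. In case (b) we only locate the optimal error between $n^{-12/(5r)}$ and $n^{-2/r}$. This is still polynomially worse than $1/n$ for every $r\ge3$. All lower bounds concern the output $U$ itself, and do not apply after a further SVD truncation or to clustering accuracy.

## VII. Conclusion

We have determined how well dual-graph regularization can recover a low-rank matrix. The model treats the rank as a nonparametric dimension, and no choice of graphs changes this. For square matrices, two ideal graphs compete with PCA up to two components and improve on a single graph up to four. From five components on, the second graph changes only the constant.
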